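\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[H\"older inequalities for Gaussian processes]{Improved H\"older and reverse H\"older inequalities for Gaussian processes and their equality cases}
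\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove the improved H\"older and reverse H\"older inequalities, and determine all cases of equality, for a measurable family of closed subspaces of a separable Gaussian Hilbert space satisfying the corresponding covariance comparison. The subspaces may have any dimension, the parameter measure is $\sigma$-finite, and the exponent need not be bounded or bounded away from zero. This extends the theorems of Li and Huang for covariance operators of finite rank. In the reverse case we also assume that a weighted covariance operator is bounded. This is automatic in their setting and cannot be omitted in general. The infinite products converge in probability and obey a dichotomy of Kakutani type: the reverse product vanishes or has mean at least one, according as a Hellinger sum over the positive exponents diverges or converges. The extremizers are the marginals of a product of a Gaussian density and countably many independent factors. They are all exponentials of linear functions exactly when a critical subspace contains no nonzero finite-dimensional invariant subspace. We apply this to stationary processes with bounded spectral density and to white noise.
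\end{abstract}
\maketitle

\section{Introduction}

The mean of a product of nonnegative random variables can always be estimated by H\"older's inequality, and it factorizes when the variables are independent. Jointly Gaussian variables lie between these two situations. If $X_1,X_2$ are jointly Gaussian with correlation $\rho$, the hypercontractivity theorem of Nelson \cite{Nelson} gives
\[
\E[f_1(X_1)f_2(X_2)]\le\|f_1(X_1)\|_{p_1}\|f_2(X_2)\|_{p_2},
\qquad p_1,p_2\ge1,\quad (p_1-1)(p_2-1)\ge\rho^2,
\]
and Borell \cite{Borell} proved the opposite bound for exponents below one. Both results remain true on Gaussian spaces of infinite dimension.

Chen, Dafnis, and Paouris \cite{CDP} found the corresponding statements for finitely many factors. Suppose that $(X_1,\dots,X_m)$ is a centered Gaussian vector with covariance blocks $C=(C_{ij})$, and let $P=\operatorname{diag}(p_iC_{ii})$. Then, for nonnegative functions $f_i$,
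\begin{equation}\label{eq:cdp}
\E\prod_{i=1}^mf_i(X_i)\le\prod_{i=1}^m\bigl(\E f_i(X_i)^{p_i}\bigr)^{1/p_i}\qquad\text{if }C\le P,
\end{equation}
and the inequality is reversed if $C\ge P$. For stationary processes on $\Z^d$ and $\R^d$, upper bounds of this type over bounded parameter sets go back to Klein, Landau, and Shucker \cite{KLS}, whose exponent is the $L^1$ norm of the correlation function.

These estimates are Gaussian forms of the Brascamp--Lieb inequality \cite{BL,Lieb,BCCT} and of its inverse \cite{BW}. Versions with a continuum of factors are due to Barthe \cite{Barthe} and to Cordero-Erausquin and Maurey \cite{CEM}. Valdimarsson \cite{Valdimarsson} classified the extremizers of the Brascamp--Lieb inequality. Courtade \cite{Courtade} recast the classification as a description of the measures on $\R^n$ that split into independent parts along almost every member of a family of subspaces. Recent work treats equality for regularized data \cite{Ammari1} and for isotropic measures on Grassmannians \cite{LH2}, as well as stability \cite{Ammari2,AF}. These classifications all concern spaces of finite dimension.

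The work closest to ours is that of Li and Huang \cite{LH}. They consider $X_s=B_sZ$, where $Z$ is a standard Gaussian vector in $\R^n$, the maps $B_s$ are coisometries onto a fixed $\R^k$, the parameter measure is finite, and $|p(s)|$ is bounded above and away from zero. They prove both continuous analogues of \eqref{eq:cdp} and characterize equality by the existence of a compatible density on $\R^n$, which they describe explicitly. The covariance operator of such a process has finite rank. This excludes Brownian motion, white noise, and every stationary process with a spectral density.

Here we remove all four restrictions. We replace $\R^n$ by a separable Hilbert space $H$, the maps $B_s$ by the projections $Q_s$ onto arbitrary closed subspaces, the finite measure by a $\sigma$-finite measure $\mu$, and the exponent by any measurable function without zeros. Apart from the covariance comparison, we assume only that $\int|p(s)|^{-1}Q_s\,d\mu(s)$ is a bounded operator. This follows from the comparison in the forward case, and it always holds in the setting of \cite{LH}. It is necessary and sufficient for all the products considered below to exist (Theorem~\ref{thm:product} and Remark~\ref{rem:bessel}), and without it the reverse inequality can fail even for an absolutely convergent product (Example~\ref{ex:fail}).

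Two new features appear in this generality. First, the logarithm of the product is no longer an ordinary integral, and the reverse inequality acquires a threshold. For independent factors this is Kakutani's theorem \cite{Kakutani}: the product of mean-one variables $g_i\ge0$ has mean one if $\sum\E(\sqrt{g_i}-1)^2$ converges, and vanishes otherwise. Theorem~\ref{thm:reverse} shows that a weighted form of the same sum, taken over the positive exponents, decides the reverse inequality for correlated factors of mixed sign.

Second, the list of extremizers changes. Theorems~\ref{thm:forward} and~\ref{thm:reverse} show that equality is still equivalent to the existence of a compatible density. By Theorem~\ref{thm:explicit}, such a density is the product of a Gaussian factor and of countably many independent factors satisfying Kakutani's condition. The covariance of the Gaussian factor, however, can differ from the identity only on the closed span of the \emph{finite-dimensional} invariant subspaces of the projections. As a result, the extremizers are often just exponentials of linear functions (Corollary~\ref{cor:rigid}), even for commuting projections that resolve the identity. Consider, for instance, a stationary process with bounded spectral density $\varphi$, other than an independent sequence, and a constant exponent $p$ for which one of the comparisons holds. Then nonconstant extremizers exist if and only if $\{\varphi=p\}$ has positive measure (Corollary~\ref{cor:stationary}).

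The equality proof in \cite{LH} uses the Mehler kernel, the finiteness of the set of positive exponents in the reverse case, and a spectral gap for $P-C$ off its finite-dimensional kernel. None of these is available here. For the Ornstein--Uhlenbeck process at the critical exponent, for example, $P-C$ is injective but not bounded below. We argue instead that an extremizer remains one after conditioning on a noisy copy of the process. The first variation of the conditioned extremizers, together with the positivity improving property, then yields independence without differentiating the data. To classify the resulting densities, which are merely integrable, we apply the Segal--Bargmann transform to their square roots. The derivatives of this transform are Hilbert--Schmidt tensors, and their compactness takes the place of finite dimensionality.

Several ingredients are borrowed. The inequalities for bounded functions on a set of finite measure are proved by Neveu's martingale argument \cite{Neveu} (see also \cite{Lehec,CEM}), and we claim no novelty for that step. The doubling of variables in Section~6 goes back to Lieb and Ball (see \cite{Lieb,BCCT}), and it underlies the semigroup comparison in \cite{LH}. That extremizers are marginals of their product is familiar from the entropy duality of \cite{CC}. The algebra of third derivatives in Lemma~\ref{lem:tensor}, the notion of a compatible density, and the convention for zeros of the reverse product are taken from \cite{LH,LH2}. Proposition~\ref{prop:structure} is an infinite-dimensional counterpart, for absolutely continuous measures, of the theorems of Valdimarsson and Courtade. For a nonatomic Boolean algebra of projections it corresponds to the description of factorizable vectors by Araki and Woods \cite{AW}.

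Section~2 contains the notation and the main statements, and Section~3 the facts about projections that we need. Bounded functions are treated in Section~4. In Section~5 we construct the products and prove the inequalities. Section~6 shows that an extremal product splits along almost every subspace, Section~7 classifies the densities with this property, and Section~8 completes the description of equality. Applications are given in Section~9.

\section{Notation and main results}

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_k)$. Let $\gamma$ be the product of standard Gaussian measures on $\X=\R^{\dim H}$, let $\E$ denote integration against $\gamma$, and put
\[
W(h)(x)=\sum_k\langle h,e_k\rangle x_k,\qquad \Ex(h)=\exp\bigl(W(h)-\tfrac12|h|^2\bigr),\qquad h\in H.
\]
For a closed subspace $L$, we write $P_L$ for its orthogonal projection, $\F_L$ for the $\sigma$-algebra generated by $\{W(h):h\in L\}$ and the null sets, and $\E_L$ for conditional expectation given $\F_L$. The functions $\Ex(h)$ span a dense subspace of $L^2(\gamma)$, and $\E_L\Ex(h)=\Ex(P_Lh)$. We refer to \cite{Janson} for these facts and for the Wiener chaos expansion.

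A \emph{density} is a function $r\ge0$ with $\E r=1$. It \emph{splits along} $L$ if $\F_L$ and $\F_{L^\perp}$ are independent under $r\gamma$. Equivalently, $r$ is the product of a nonnegative $\F_L$-measurable function and a nonnegative $\F_{L^\perp}$-measurable function, and then $r=\E_Lr\cdot\E_{L^\perp}r$.

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and let $p:\Omega\to\R\setminus\{0\}$ be measurable. Set
\[
\Omega_\pm=\{\pm p>0\},\qquad d\lambda=|p|^{-1}d\mu,\qquad d\theta=p^{-1}d\mu=\sgn(p)\,d\lambda .
\]
The letter $A$ always denotes a measurable subset of $\Omega$ with $\lambda(A)<\infty$. Let $(E_s)_{s\in\Omega}$ be nonzero closed subspaces of $H$ whose projections $Q_s$ are weakly measurable in $s$. For a Gaussian process $(X_s)$, possibly vector valued, $E_s$ is the closed span of the linear functionals of $X_s$, so that $\F_{E_s}$-measurable functions are functions of $X_s$.

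A \emph{test field} is a bounded measurable map $s\mapsto u_s\in E_s$ vanishing outside some $A$. We consider the following conditions:
\begin{align}
\Bigl|\int u_s\,d\theta\Bigr|^2&\le\int|u_s|^2\,d\theta&&\text{for all test fields }u,\tag{F}\label{F}\\
\Bigl|\int u_s\,d\theta\Bigr|^2&\ge\int|u_s|^2\,d\theta&&\text{for all test fields }u,\tag{R}\label{R}\\
\int|Q_sh|^2\,d\lambda&\le\Lambda|h|^2&&\text{for all }h\in H,\text{ with a constant }0<\Lambda<\infty.\tag{B}\label{B}
\end{align}
After the substitution $u_s=p(s)v_s$, the first two compare $\E(\int W(v_s)\,d\mu)^2$ with $\int p(s)\,\E W(v_s)^2\,d\mu$. Thus they are the conditions $C\le P$ and $C\ge P$ of \cite{CDP,LH}. The \emph{forward setting} is $p>0$ together with \eqref{F}. It implies \eqref{B} by Lemma~\ref{lem:atoms}. The \emph{reverse setting} is \eqref{R} together with \eqref{B}. Note that \eqref{B} is automatic if $\lambda(\Omega)<\infty$. Under \eqref{B} we define bounded operators, by weak integrals, and a closed subspace:
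\[
K_S=\int_SQ_s\,d\lambda\quad(S\subset\Omega),\qquad K=K_{\Omega_+}-K_{\Omega_-},\qquad V=\ker(I-K).
\]

A family $(f_s)$ of functions on $\X$ is \emph{adapted} if it is jointly measurable and $f_s$ is $\F_{E_s}$-measurable for almost every $s$. An adapted family of densities is called \emph{admissible}. Since $L^1(\gamma)$ is separable, we may identify measurable maps into $L^1(\gamma)$ with their jointly measurable versions. The map $(s,f)\mapsto\E_{E_s}f$ is measurable from $\Omega\times L^1(\gamma)$ to $L^1(\gamma)$, because it is a contraction in $f$ and is measurable in $s$ when $f=\Ex(h)$. This justifies the exchanges of almost-everywhere quantifiers made below.

For a density $h$ and an admissible family $g$, put
\[
\delta(h)=\E(\sqrt h-1)^2=2(1-\E\sqrt h),\qquad
\Delta_S(g)=\int_S\delta(g_s)\,d\lambda,\qquad
\Pi_A(g)=\exp\int_A\log g_s\,d\lambda .
\]
Since $\E\int_A\log^+g_s\,d\lambda\le\lambda(A)$, the last expression is defined almost surely, with values in $[0,\infty)$.

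\begin{theorem}[Existence of the product]\label{thm:product}
Assume \eqref{B}. Let $g$ be admissible and let $S\subset\Omega$ be measurable. If $A_n\uparrow S$, then $\Pi_{A_n}(g)$ converges in probability to a finite random variable $\Pi_S(g)$, which does not depend on the sequence $(A_n)$. If $\Delta_S(g)=\infty$, then $\Pi_S(g)=0$.
\end{theorem}

We write $\Pi_\pm=\Pi_{\Omega_\pm}$ and define
\begin{equation}\label{eq:product}
F(g)=\frac{\Pi_+(g)}{\Pi_-(g)}\in[0,\infty],\qquad\text{where }F(g)=0\text{ on }\{\Pi_+(g)=0\}.
\end{equation}
In the forward setting $F(g)=\Pi_\Omega(g)$. Following \cite{LH}, we call a density $r$ \emph{compatible} with $g$ if
\begin{enumerate}
\item $\E_{E_s}r=g_s$ for almost every $s$;
\item $r$ splits along $E_s$ for almost every $s$;
\item $r$ is $\F_V$-measurable.
\end{enumerate}

\begin{theorem}[Forward inequality]\label{thm:forward}
In the forward setting, every admissible family satisfies
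\[
\E F(g)\le1.
\]
There is equality if and only if some density is compatible with $g$. That density is then $F(g)$.
\end{theorem}

\begin{theorem}[Reverse inequality]\label{thm:reverse}
In the reverse setting, $\Omega_+$ consists of countably many atoms. Let $g$ be admissible. If $\Delta_{\Omega_+}(g)=\infty$, then $F(g)=0$. If $\Delta_{\Omega_+}(g)<\infty$, then $F(g)$ vanishes, up to a null set, exactly where the factor on one of these atoms vanishes, and
\[
\E F(g)\ge1.
\]
We have $\E F(g)=1$ if and only if some density is compatible with $g$. That density is then $F(g)$.
\end{theorem}

For an adapted family $f_s\ge0$ with $m_s=\E f_s^{p(s)}\in(0,\infty)$ and $\int|\log m_s|\,d\lambda<\infty$, take $g_s=f_s^{p(s)}/m_s$. Then $F(g)\exp\int\log m_s\,d\theta$ is the meaning we give to $\exp\int\log f_s\,d\mu$, and the theorems compare its mean with $\exp\int\log m_s\,d\theta$, as in \eqref{eq:cdp}. The main theorems of \cite{LH} are the case $H=\R^n$, $Q_s=B_s^*B_s$. There $\lambda$ is finite, so \eqref{B} holds and $\Delta_\Omega(g)<\infty$, and by monotone convergence \eqref{eq:product} is the ordered product used in that paper.

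The compatible densities are listed in Theorem~\ref{thm:explicit}. We record here the consequence that is easiest to apply. A subspace is called \emph{invariant} if it is invariant under $Q_s$ for almost every $s$.

\begin{corollary}\label{cor:rigid}
In either setting, the families $g_s=\Ex(Q_sb)$ with $b\in V$ satisfy $\E F(g)=1$. They are the only such families if and only if $V$ contains no nonzero finite-dimensional invariant subspace.
\end{corollary}

\section{Operator facts}

\begin{lemma}\label{lem:atoms}
If $p>0$, then \eqref{F} is equivalent to \eqref{B} with $\Lambda=1$. If \eqref{R} holds, then $\Omega_+$ is, up to a null set, a countable union of atoms of $\lambda$, each of mass at least one.
\end{lemma}

\begin{proof}
Let $p>0$. If \eqref{B} holds with $\Lambda=1$, then \eqref{F} follows by applying the Cauchy--Schwarz inequality to $\langle\int u_s\,d\lambda,h\rangle=\int\langle u_s,Q_sh\rangle\,d\lambda$. Conversely, \eqref{F} for $u_s=\one_A(s)Q_sh$ reads $|K_Ah|^2\le\langle K_Ah,h\rangle$. Hence $\|K_A\|\le1$, and we let $A\uparrow\Omega$.

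Assume \eqref{R} and let $A\subset\Omega_+$. For $s\in A$, let $u_s$ be the first nonzero vector among the $Q_se_k$, normalized to have length one. Then $\lambda(A)^2\ge|\int_Au_s\,d\lambda|^2\ge\lambda(A)$. So $\Omega_+$ has no subset with measure in $(0,1)$, and the claim follows from $\sigma$-finiteness.
\end{proof}

For measurable $J\subset\Omega$, consider the closed subspace
\[
H(J)=\{h\in H:Q_sh=\one_J(s)h\text{ for almost every }s\}.
\]
Sets that differ by more than a null set give orthogonal subspaces. By separability, only countably many distinct nonzero subspaces arise. We list them as $H_j=H(J_j)$, call them the \emph{common eigenspaces}, and put
\[
D=\Bigl(\bigoplus_jH_j\Bigr)^\perp .
\]
The list may be empty. After deleting a null set from $\Omega$, we have $Q_s|_{H_j}=\one_{J_j}(s)I$ for all $s$ and $j$, and every $Q_s$ preserves $D$. Under \eqref{B}, the operator $K_S$ acts on $H_j$ as the scalar $\lambda(S\cap J_j)\le\Lambda$. We set
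\[
\kappa_j^\pm=\lambda(\Omega_\pm\cap J_j),\qquad\kappa_j=\kappa_j^+-\kappa_j^-.
\]
Thus $H_j\subset V$ if $\kappa_j=1$, and $H_j\perp V$ otherwise.

\begin{lemma}\label{lem:kappa}
In the forward setting, $\kappa_j\le1$ for all $j$. In the reverse setting, $\kappa_j\ge1$ whenever $\kappa_j^+>0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:atoms}. For the second, take a unit vector $v\in H_j$. Apply \eqref{R} to the field equal to $(1+\kappa_j^-)v$ on $\Omega_+\cap J_j$, to $\kappa_j^+v$ on $\Omega_-\cap J_j$, and to zero elsewhere. This gives
\[
(\kappa_j^+)^2\ge(1+\kappa_j^-)^2\kappa_j^+-(\kappa_j^+)^2\kappa_j^-,
\]
which is the inequality $\kappa_j^+(1+\kappa_j^-)(\kappa_j-1)\ge0$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\tau$ be a symmetric Hilbert--Schmidt trilinear form on $H$. Suppose that, for all $s$ outside a null set, $\tau(Q_su,v,w)=\tau(u,Q_sv,w)$ for all $u,v,w$. Then $\tau(u,\cdot,\cdot)=0$ for every $u\in D$.
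\end{lemma}

\begin{proof}
Let $s,t$ lie outside the null set. By symmetry, either projection can be moved from any argument of $\tau$ to any other. Hence
\[
\tau(Q_sQ_tu,v,w)=\tau(u,Q_sv,Q_tw)=\tau(Q_tQ_su,v,w).
\]
The Hilbert--Schmidt operator $\mathcal T:H\to H\otimes H$, $\mathcal Tu=\tau(u,\cdot,\cdot)$, therefore satisfies
\[
\mathcal TQ_s=(Q_s\otimes I)\mathcal T,\qquad\mathcal T(Q_sQ_t-Q_tQ_s)=0.
\]
Put $R=\mathcal T^*\mathcal T$. This operator is compact. It commutes with $Q_s$, because $RQ_s=\mathcal T^*(Q_s\otimes I)\mathcal T$ is self-adjoint. An eigenspace $M$ of $R$ with nonzero eigenvalue is thus finite-dimensional and invariant. Since $R$ is injective on $M$ and $R(Q_sQ_t-Q_tQ_s)=0$, the restrictions of the projections to $M$ commute. So $M$ has a basis of common eigenvectors, and each of these belongs to some $H_j$. By the spectral theorem $(\ker R)^\perp\subset D^\perp$, that is, $D\subset\ker R=\ker\mathcal T$.
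\end{proof}

\section{Bounded functions and Brownian martingales}

\begin{lemma}\label{lem:bounded}
Let $(\phi_s)$ be adapted, with $|\phi_s|\le M$. If \eqref{F} holds, then
\begin{equation}\label{eq:bounded}
\E\exp\int_A\phi_s\,d\theta\le\exp\int_A\log\E e^{\phi_s}\,d\theta .
\end{equation}
If \eqref{R} holds, the opposite inequality is true.
\end{lemma}

\begin{proof}
Suppose first that $\phi_s=\chi_s(W(Q_se_1),\dots,W(Q_se_N))$, where $s\mapsto\chi_s$ is measurable and takes finitely many values in $C_b^\infty(\R^N)$. Realize $W$ as the value at time one of a cylindrical Brownian motion $(W_t)$ on $H$, and put
\[
v_s(t,y)=\E\exp\chi_s\bigl(y+\sqrt{1-t}\,(W(Q_se_k))_{k\le N}\bigr),\qquad Y_s(t)=(W_t(Q_se_k))_{k\le N}.
\]
Then $v_s(t,Y_s(t))$ is a positive martingale going from $\E e^{\phi_s}$ to $e^{\phi_s}$. It\^o's formula gives
\[
\phi_s-\log\E e^{\phi_s}=\int_0^1\langle u_s(t),dW_t\rangle-\frac12\int_0^1|u_s(t)|^2\,dt,\qquad
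u_s(t)=\sum_{k\le N}(\partial_k\log v_s)(t,Y_s(t))\,Q_se_k .
\]
The processes $u_s(t)\in E_s$ are jointly measurable and uniformly bounded, so the stochastic Fubini theorem applies. With $U(t)=\int_Au_s(t)\,d\theta$ we obtain
\begin{multline*}
\exp\int_A\bigl(\phi_s-\log\E e^{\phi_s}\bigr)d\theta
=\exp\Bigl(\int_0^1\langle U(t),dW_t\rangle-\frac12\int_0^1|U(t)|^2dt\Bigr)\\
\times\exp\Bigl(\frac12\int_0^1\Bigl(|U(t)|^2-\int_A|u_s(t)|^2d\theta\Bigr)dt\Bigr).
\end{multline*}
The first factor has mean one because $U$ is bounded. The second is at most one under \eqref{F} and at least one under \eqref{R}.

For the general case, choose a sequence $\chi^{(m)}\in\bigcup_NC_c^\infty(\R^N)$ of functions bounded by $M$ which, for every $N$, is uniformly dense among such functions on $\R^N$. Let $\phi_s^{(m)}=\chi^{(m)}(W(Q_se_1),W(Q_se_2),\dots)$. The vectors $Q_se_k$ span a dense subspace of $E_s$. By martingale convergence, $\phi_s$ therefore lies in the $L^1(\gamma)$-closure of $\{\phi_s^{(m)}\}_m$. Given $\varepsilon>0$, the least $m(s)$ with $\|\phi_s-\phi_s^{(m(s))}\|_1<\varepsilon$ is measurable in $s$. Use $\phi_s^{(m(s))}$ where $m(s)\le m_0$, and zero elsewhere. As $m_0\to\infty$ and then $\varepsilon\to0$, we obtain families of the first kind, bounded by $M$, that tend to $\phi$ in $L^1(\lambda|_A\otimes\gamma)$. Both sides of \eqref{eq:bounded} converge.
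\end{proof}

If \eqref{B} holds, then the positive measure $\lambda/\Lambda$, used in place of $\theta$, satisfies \eqref{F} by Lemma~\ref{lem:atoms}. This gives two estimates that are valid in both settings. In finite dimension the second is the linearized Brascamp--Lieb inequality of \cite[Corollary~1]{Courtade}.

\begin{lemma}\label{lem:estimates}
Assume \eqref{B}. If $(f_s)$ is adapted and nonnegative with $\sup_s\E f_s<\infty$, then
\begin{equation}\label{eq:moment}
\E\exp\Bigl(\frac1\Lambda\int_A\log f_s\,d\lambda\Bigr)\le\exp\Bigl(\frac1\Lambda\int_A(\E f_s-1)\,d\lambda\Bigr).
\end{equation}
If $(\phi_s)$ is adapted, $\E\phi_s=0$, and $\int_A\E\phi_s^2\,d\lambda<\infty$, then
\begin{equation}\label{eq:variance}
\E\Bigl(\int_A\phi_s\,d\lambda\Bigr)^2\le\Lambda\int_A\E\phi_s^2\,d\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:bounded}, for the measure $\lambda/\Lambda$, to $\log(\min\{f_s,N\}+\varepsilon)$, and use $\log t\le t-1$ on the right. Letting $N\to\infty$ by monotone convergence, and then $\varepsilon\downarrow0$, gives \eqref{eq:moment}. For a bounded family, \eqref{eq:variance} follows by applying the same inequality to $t\phi_s$ and comparing the coefficients of $t^2$ as $t\to0$. The general case follows by truncating and recentering.
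\end{proof}

Conditions \eqref{F} and \eqref{R} are also necessary for the respective inequalities. Indeed, for a test field $u$, the family $g_s=\Ex(u_s)$ satisfies
\[
2\log\E F(g)=\Bigl|\int u_s\,d\theta\Bigr|^2-\int|u_s|^2\,d\theta .
\]

\section{Passage to infinite products}

We separate the logarithm of a density $h$ into a centered part and a part of constant sign. Put
\[
\zeta(h)=2(\sqrt h-\E\sqrt h),\qquad\omega(t)=2(\sqrt t-1)-\log t\in[0,\infty].
\]
Then
\begin{equation}\label{eq:log}
\log h=\zeta(h)-\delta(h)-\omega(h),\qquad\E\zeta(h)=0,\qquad\E\zeta(h)^2\le4\delta(h).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
By \eqref{eq:moment} with $f_s=\sqrt{g_s}$,
\[
\E\,\Pi_A(g)^{1/(2\Lambda)}\le\exp\bigl(-\Delta_A(g)/(2\Lambda)\bigr).
\]
So $\Pi_{A_n}(g)\to0$ in probability if $\Delta_S(g)=\infty$. Suppose that $\Delta_S(g)<\infty$. By \eqref{eq:log},
\[
\log\Pi_A(g)=Z_A-\Delta_A(g)-\int_A\omega(g_s)\,d\lambda,\qquad Z_A=\int_A\zeta(g_s)\,d\lambda .
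\]
Estimate \eqref{eq:variance} gives $\E(Z_A-Z_{A'})^2\le4\Lambda\,\Delta_{A\triangle A'}(g)$. Hence $Z_{A_n}$ has a limit $Z_S$ in $L^2(\gamma)$ that does not depend on the sequence. The other two terms are monotone in $n$. Therefore $\Pi_{A_n}(g)$ converges in probability to
\begin{equation}\label{eq:formula}
\Pi_S(g)=\exp\Bigl(Z_S-\Delta_S(g)-\int_S\omega(g_s)\,d\lambda\Bigr),
\end{equation}
which is finite.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:forward}]
Here $\Lambda=1$, so \eqref{eq:moment} gives $\E\Pi_A(g)\le1$. Let $A\uparrow\Omega$ and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $h_j$ be densities and $\alpha_j\ge1$, with $\sum_j\alpha_j\delta(h_j)<\infty$. Then $\sum_{j:\,h_j>0}\alpha_j\omega(h_j)<\infty$ almost surely.
\end{lemma}

\begin{proof}
Since $\gamma\{h_j<1/4\}\le4\delta(h_j)$, almost surely $h_j\ge1/4$ for all but finitely many $j$. For $t\ge1/4$, the bound $\log\sqrt t\ge1-1/\sqrt t$ gives $\omega(t)\le4(\sqrt t-1)^2$. Finally, $\sum_j\alpha_j(\sqrt{h_j}-1)^2$ has finite mean.
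\end{proof}

For the lower bound, Fatou's lemma points the wrong way. We use truncations that decrease the partial products, cost little mass, and are bounded in $L^2(\gamma)$ uniformly in the parameter set.

\begin{proof}[Proof of Theorem~\ref{thm:reverse}, except for the equality statement]
The claim about $\Omega_+$ is Lemma~\ref{lem:atoms}, and the case $\Delta_{\Omega_+}(g)=\infty$ is contained in Theorem~\ref{thm:product}. Let $\Delta_{\Omega_+}(g)<\infty$. The map $s\mapsto g_s\in L^1(\gamma)$ is almost everywhere constant on each atom, so \eqref{eq:formula} and Lemma~\ref{lem:zeros} identify the set $\{F(g)=0\}=\{\Pi_+(g)=0\}$ as stated.

To prove the inequality, assume first that $\Delta_\Omega(g)<\infty$. For $N\ge4$ put
\[
f_s=\begin{cases}\min\{g_s,N\},&s\in\Omega_+,\\ \max\{g_s,1/N\},&s\in\Omega_-,\end{cases}
\qquad Y_A=\exp\int_A\log f_s\,d\theta\in[0,N^{\lambda(A)}].
\]
We have $|f_s-g_s|\le4(\sqrt{g_s}-1)^2$, and $f_s\to g_s$ as $N\to\infty$. By dominated convergence,
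\[
\varepsilon_N:=\int_\Omega|\E f_s-1|\,d\lambda\longrightarrow0 .
\]
Fix $N$ with $\varepsilon_N\le1/2$. The atoms in $\Omega_+$ have mass at least one, so on them $\E f_s\ge1/2$ and $\log\E f_s\ge-2|\E f_s-1|$. On $\Omega_-$ we have $\log\E f_s\le\E f_s-1$. Apply Lemma~\ref{lem:bounded} to the truncation of $\log f_s$ to $[-M,M]$, where $M\ge\log N$. After multiplication by $\sgn p(s)$, these truncations are at most $\log N$ and decrease as $M\to\infty$. Passing to the limit, we find
\begin{equation}\label{eq:lower}
\E Y_A\ge\exp\int_A\log\E f_s\,d\theta\ge e^{-2\varepsilon_N}.
\end{equation}

Next put $k_s=f_s^{\,2\Lambda\sgn p(s)}\le N^{2\Lambda}$. There is a constant $c=c(N,\Lambda)$ such that
\[
k_s\le1+2\Lambda\sgn p(s)\,(g_s-1)+c\,(\sqrt{g_s}-1)^2 .
\]
Where $1/4\le g_s\le4$ this is Taylor's formula. Elsewhere it holds because $1+g_s$ is at most a constant multiple of $(\sqrt{g_s}-1)^2$. Thus $\E k_s-1\le c\,\delta(g_s)$, and \eqref{eq:moment} applied to $k_s$ yields
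\begin{equation}\label{eq:L2}
\E Y_A^2\le\exp\bigl(c\,\Delta_\Omega(g)/\Lambda\bigr)\qquad\text{for every }A.
\end{equation}

Choose $A_n\uparrow\Omega$ such that, with $A_n^\pm=A_n\cap\Omega_\pm$, both products $\Pi_{A_n^\pm}(g)$ converge almost surely. On $\{\Pi_+(g)>0\}$ we have, for large $n$,
\[
Y_{A_n}\le\Pi_{A_n^+}(g)/\Pi_{A_n^-}(g)\longrightarrow F(g).
\]
On $\{\Pi_+(g)=0\}$ we have $Y_{A_n}\le\Pi_{A_n^+}(g)\,Y_{A_n^-}\to0$ in probability, since $Y_{A_n^-}$ is bounded in $L^2(\gamma)$. Hence $(Y_{A_n}-F(g))_+\to0$ in probability, and by \eqref{eq:L2} also in $L^1(\gamma)$. Now \eqref{eq:lower} gives $\E F(g)\ge e^{-2\varepsilon_N}$, and we let $N\to\infty$.

It remains to treat $\Delta_{\Omega_-}(g)=\infty$, when $\Pi_-(g)=0$. The case just proved, with $g_s$ replaced by $1$ on $\Omega_-$, gives $\E\Pi_+(g)\ge1$. So $F(g)=\infty$ with positive probability.
\end{proof}

\begin{remark}[Necessity of \eqref{B}]\label{rem:bessel}
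Suppose that \eqref{B} fails, and let $A_n\uparrow\Omega$. On the Hilbert space of fields $u_s\in E_s$ with $\int|u_s|^2d\lambda<\infty$, the operators $S_nu=\int_{A_n}u_s\,d\lambda$ satisfy $\|S_n\|^2=\|K_{A_n}\|\to\infty$. The uniform boundedness principle provides $u$ with $\sup_n|S_nu|=\infty$. For $g_s=\Ex(u_s)$ we have $\delta(g_s)\le|u_s|^2/4$, so $\Delta_\Omega(g)<\infty$. However,
\[
\log\Pi_{A_n}(g)=W(S_nu)-\frac12\int_{A_n}|u_s|^2\,d\lambda
\]
is Gaussian with bounded mean and unbounded variance. So $\Pi_{A_n}(g)$ has no finite limit in probability.
\end{remark}

\begin{example}[Failure of the reverse inequality without \eqref{B}]\label{ex:fail}
Let $\Omega=\{1,2,\dots\}$, $H=E_k=\R$, $\mu(\{k\})=8^k$, and $p=-1$. Then \eqref{R} holds trivially. Take sets $\R=U_0\supset U_1\supset\cdots$ with $\gamma(U_k)=2^{-k}$, and put
\[
\phi_k=2^{k-1}\one_{U_{k-1}}-2^k\one_{U_k},\qquad m_k=\E\exp(8^{-k}\phi_k),\qquad g_k=m_k^{-1}\exp(8^{-k}\phi_k).
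\]
Almost surely only finitely many $\phi_k$ are nonzero, and their sum is $1$. Since $\E\phi_k=0$ and $|\phi_k|\le2^{k-1}$, Hoeffding's lemma gives $0\le8^k\log m_k\le2^{-k}/8$. Thus $\sum_k8^k\log g_k$ converges absolutely and is at least $7/8$. The product $\prod_kg_k^{-8^k}$ is therefore at most $e^{-7/8}$ almost surely.
\end{example}

\section{Equality and conditioning}

In this section we work in either setting, and we call an admissible family $g$ \emph{extremal} if $\E F(g)=1$. By Section~5, the relevant inequality applies to every admissible family whose product is not almost surely zero.

\begin{lemma}[First variation]\label{lem:variation}
If $g$ is extremal, then $\E_{E_s}F(g)=g_s$ for almost every $s$.
\end{lemma}

\begin{proof}
Let $(\phi_s)$ be bounded and adapted, and zero for $s\notin A$. The admissible family $g_se^{t\phi_s}/\E[g_se^{t\phi_s}]$ has product
\[
F(g)\exp\int_A\bigl(t\phi_s-\log\E[g_se^{t\phi_s}]\bigr)\,d\theta .
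\]
The mean of this function is differentiable in $t$ and has an extremum at $t=0$. Hence
\[
\int_A\E\bigl[(\E_{E_s}F(g)-g_s)\phi_s\bigr]\,d\theta=0 .
\]
Take $\phi_s=\one_A(s)\sgn p(s)\,\sgn(\E_{E_s}F(g)-g_s)$ and let $A\uparrow\Omega$.
\end{proof}

The map $\sigma(x,y)=(x+y)/\sqrt2$ carries $\gamma\otimes\gamma$ to $\gamma$. For $f\in L^1(\gamma)$ put
\[
\bar f(x)=\int f(\sigma(x,y))\,d\gamma(y).
\]
This is the Ornstein--Uhlenbeck operator at time $\frac12\log2$. We need two of its classical properties, valid in every dimension.

\begin{lemma}\label{lem:OU}
If $U,U'\subset\X$ have positive measure, then so does $\{(x,y):x\in U,\ \sigma(x,y)\in U'\}$. Moreover, $f\mapsto\bar f$ is injective on $L^1(\gamma)$.
\end{lemma}

\begin{proof}
In $H\oplus H$ take the subspace $H\oplus0$ and the diagonal, each with $\theta$-mass $4$. Vectors $u_1,u_2$ in these subspaces satisfy $|u_1+u_2|^2\ge(1-2^{-1/2})(|u_1|^2+|u_2|^2)$, so \eqref{R} holds. The reverse inequality for normalized indicators shows that the set in question has measure at least $\gamma(U)^4\gamma(U')^4$. This is a case of Borell's inequality \cite{Borell}. Injectivity follows from the identity $\E[\bar fe^{iW(h)}]=e^{-|h|^2/4}\,\E[fe^{iW(h)/\sqrt2}]$.
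\end{proof}

In particular, a density $f$ satisfies $0<\bar f<\infty$ almost everywhere. For almost every $x$ we can therefore form the conditional density
\[
f^x(y)=\frac{f(\sigma(x,y))}{\bar f(x)}.
\]
For the remaining $x$ we put $f^x=1$. If $f$ is $\F_L$-measurable, then $f\circ\sigma$ agrees almost everywhere with an $\F_L\otimes\F_L$-measurable function. So $\bar f$ and almost all $f^x$ are $\F_L$-measurable. By Fubini's theorem, if $g$ is admissible, then so are $\bar g=(\bar g_s)$ and, for almost every $x$, $g^x=(g_s^x)$.

\begin{lemma}[Conditioning preserves equality]\label{lem:conditioning}
Let $g$ be extremal and put $r=F(g)$. Then, for almost every $x$, the family $g^x$ is extremal and $F(g^x)=r^x$.
\end{lemma}

\begin{proof}
For each $A$, the identity $g_s(\sigma(x,y))=\bar g_s(x)g_s^x(y)$ gives
\[
\Pi_A(g)(\sigma(x,y))=\Pi_A(\bar g)(x)\,\Pi_A(g^x)(y)\qquad\text{for almost every }(x,y).
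\]
Choose $A_n\uparrow\Omega_\pm$ so that $\Pi_{A_n}(g)$ and $\Pi_{A_n}(\bar g)$ converge almost surely. For almost every fixed $x$, Theorem~\ref{thm:product} applied to $g^x$ lets us take the limit in probability in $y$. The identity therefore holds for $\Pi_+$ and for $\Pi_-$. All these products are finite. With the convention $0\cdot\infty=0$, definition \eqref{eq:product} gives, for almost every $x$,
\begin{equation}\label{eq:chain}
r(\sigma(x,\cdot))=F(\bar g)(x)\,F(g^x),\qquad\bar r(x)=F(\bar g)(x)\,\E F(g^x).
\end{equation}
Since $0<\bar r<\infty$, both factors in the last product are positive and finite for almost every $x$. In particular the inequality applies to $\bar g$ and to $g^x$. In the forward setting it gives $\bar r\le F(\bar g)$ and $\E F(\bar g)\le1$. In the reverse setting it gives $\bar r\ge F(\bar g)$ and $\E F(\bar g)\ge1$. As $\E\bar r=1$, we get $\bar r=F(\bar g)$ in both cases, and the lemma follows from \eqref{eq:chain}.
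\end{proof}

\begin{lemma}[A criterion for splitting]\label{lem:criterion}
Let $r$ be a density, $L$ a closed subspace, and $f=\E_Lr$. If $\E_L(r^x)=f^x$ for almost every $x$, then $r$ splits along $L$.
\end{lemma}

\begin{proof}
A change of orthonormal basis induces a measure-preserving isomorphism of $\X$ that commutes with $\sigma$ almost everywhere. We may thus assume that $\X=\X_1\times\X_2$, the two factors corresponding to $L$ and $L^\perp$. Then $f$ is a function on $\X_1$ and $k=\E_{L^\perp}r$ is a function on $\X_2$. Put
\[
R(z_1,x_2)=\int r\bigl(z_1,\sigma(x_2,y_2)\bigr)\,d\gamma(y_2),\qquad c(x_1,x_2)=\frac{\bar r(x_1,x_2)}{\bar f(x_1)}.
\]
The hypothesis says that
\begin{equation}\label{eq:ratio}
R\bigl(\sigma(x_1,y_1),x_2\bigr)=c(x_1,x_2)\,f\bigl(\sigma(x_1,y_1)\bigr)\qquad\text{for almost every }(x_1,y_1,x_2).
\end{equation}
Fix $x_2$ outside a null set, and let $t$ be a median of $c(\cdot,x_2)$. Consider
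\[
U=\{x_1:c(x_1,x_2)\le t\},\qquad U'=\{z_1:R(z_1,x_2)>tf(z_1)\}.
\]
By \eqref{eq:ratio}, the event $\{x_1\in U,\ \sigma(x_1,y_1)\in U'\}$ is null. Since $\gamma(U)\ge1/2$, Lemma~\ref{lem:OU} shows that $U'$ is null. The same argument with both inequalities reversed then gives $R(\cdot,x_2)=tf$ almost everywhere. Integrating over $\X_1$, we find $t=\bar k(x_2)$.

Thus $R(z_1,x_2)=f(z_1)\bar k(x_2)$ almost everywhere. For almost every $z_1$, the integrable function $r(z_1,\cdot)-f(z_1)k$ on $\X_2$ is therefore annihilated by the Ornstein--Uhlenbeck operator. It vanishes by Lemma~\ref{lem:OU}, so $r=fk$.
\end{proof}

\begin{proposition}\label{prop:splits}
If $g$ is extremal, then for almost every $s$ the density $r=F(g)$ splits along $E_s$ and satisfies $\E_{E_s}r=g_s$.
\end{proposition}

\begin{proof}
The second claim is Lemma~\ref{lem:variation}. By Lemma~\ref{lem:conditioning} we may apply the same lemma to $g^x$, which gives $\E_{E_s}(r^x)=g_s^x$ for almost every $(s,x)$. For almost every $s$, Lemma~\ref{lem:criterion} now applies with $L=E_s$.
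\end{proof}

\section{The structure of splitting densities}

Let $T$ be a self-adjoint Hilbert--Schmidt operator with orthonormal eigenbasis $(v_k)$ and eigenvalues $(t_k)$. Its double Wiener integral is $I_2(T)=\sum_kt_k(W(v_k)^2-1)$. It is linear in $T$, orthogonal to the constants and to all $W(h)$, and satisfies
\[
\E I_2(T)^2=2\|T\|_{\mathrm{HS}}^2,\qquad\E_LI_2(T)=I_2(P_LTP_L).
\]
We write $T<I$ if all $t_k<1$. In this case $I-T$ is invertible, and $\eta(T)$ is of trace class, where $\eta(t)=-t-\log(1-t)$. For $b\in H$ put
\[
G_{b,T}=\exp\Bigl(W(b)+\tfrac12I_2(T)-\tfrac12\langle(I-T)^{-1}b,b\rangle-\tfrac12\tr\eta(T)\Bigr).
\]

We shall use Kakutani's theorem in its martingale form \cite[\S14.12]{Williams}: if $h_j$ are independent densities and $\sum_j\delta(h_j)<\infty$, then $\prod_jh_j$ converges almost surely and in $L^1$. The function $G_{b,T}$ is such a product of one-dimensional Gaussian densities, the $k$th of which has $\delta=O(\langle b,v_k\rangle^2+t_k^2)$. So it is a density, and
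\begin{equation}\label{eq:laplace}
\E\bigl[G_{b,T}\,e^{W(h)}\bigr]=\exp\bigl(\langle\Sigma b,h\rangle+\tfrac12\langle\Sigma h,h\rangle\bigr),\qquad\Sigma=(I-T)^{-1}.
\end{equation}
If an orthogonal projection $Q$ commutes with $T$, then $G_{b,T}=G_{Qb,QT}\,G_{(I-Q)b,(I-Q)T}$.

The next statement uses none of the conditions \eqref{F}, \eqref{R}, \eqref{B}.

\begin{proposition}\label{prop:structure}
A density $r$ splits along $E_s$ for almost every $s$ if and only if
\begin{equation}\label{eq:structure}
r=G_{b,T}\prod_jh_j,
\end{equation}
where
\begin{enumerate}
\item[(i)] $b\in D$, and $T<I$ is a self-adjoint Hilbert--Schmidt operator with $TH\subset D$ that commutes with $Q_s$ for almost every $s$;
\item[(ii)] each $h_j$ is an $\F_{H_j}$-measurable density, and $\sum_j\delta(h_j)<\infty$.
\end{enumerate}
In this case, for almost every $s$,
\begin{equation}\label{eq:marginal}
\E_{E_s}r=G_{Q_sb,Q_sT}\prod_{j:\,s\in J_j}h_j .
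\end{equation}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:structure} holds. By Kakutani's theorem, the right side of \eqref{eq:marginal} is an $\F_{E_s}$-measurable density, and $G_{(I-Q_s)b,(I-Q_s)T}\prod_{j:\,s\notin J_j}h_j$ is an $\F_{E_s^\perp}$-measurable density. Their product is $r$. This proves the splitting and \eqref{eq:marginal}.

For the converse, put $\xi=\sqrt r\in L^2(\gamma)$ and consider its Segal--Bargmann transform
\[
\Psi(h)=\E[\xi\,\Ex(h)]>0,\qquad\psi(h)=\log\frac{\Psi(h)}{\Psi(0)},\qquad h\in H.
\]
The chaos expansion gives $\Psi(h)=\sum_n\langle\xi_n,h^{\otimes n}\rangle$ with symmetric tensors $\xi_n\in H^{\otimes n}$ such that $\sum_nn!\,\|\xi_n\|^2=1$. The $k$th derivative of the $n$th term has Hilbert--Schmidt norm at most $\sqrt{n!}\,|h|^{n-k}/(n-k)!$, and these bounds are summable uniformly on bounded sets. So $\Psi$ is smooth, and all its derivatives are Hilbert--Schmidt tensors. By the chain rule the same is true of $\psi$.

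We claim that, for a closed subspace $L$, the following are equivalent:
\begin{enumerate}
\item[($\alpha$)] $r$ splits along $L$;
\item[($\beta$)] $\psi(h)=\psi(P_Lh)+\psi(P_{L^\perp}h)$ for all $h$;
\item[($\beta'$)] $\nabla^2\psi(h)$ commutes with $P_L$ for all $h$.
\end{enumerate}
If $r$ factorizes, then so does $\xi$, and ($\beta$) follows from $\Ex(h)=\Ex(P_Lh)\Ex(P_{L^\perp}h)$ and independence. Conversely, ($\beta$) says that the square-integrable functions $(\E\xi)\,\xi$ and $\E_L\xi\cdot\E_{L^\perp}\xi$ have the same inner product with every $\Ex(h)$. They are then equal, and squaring gives ($\alpha$). Since $\psi(0)=0$, both ($\beta$) and ($\beta'$) are equivalent to the vanishing of the mixed second derivatives between $L$ and $L^\perp$. The claim is proved.

Assume now that $r$ splits along $E_s$ for all $s$ outside a null set. Every Hessian $\nabla^2\psi(h)$ commutes with these $Q_s$. It therefore preserves each $H_j$, and being self-adjoint it commutes with $P_{H_j}$ and $P_D$. By the claim, $r$ splits along each $H_j$ and along $D$. It follows by induction that $\F_D,\F_{H_1},\dots,\F_{H_n}$ are independent under $r\gamma$. With $h_j=\E_{H_j}r$, this means that
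\[
\E_{D\oplus H_1\oplus\dots\oplus H_n}r=\E_Dr\cdot\prod_{j\le n}h_j .
\]
Jensen's inequality gives $0<\E\sqrt r\le\prod_{j\le n}(1-\delta(h_j)/2)$ for every $n$, so $\sum_j\delta(h_j)<\infty$. Martingale convergence gives $r=\E_Dr\cdot\prod_jh_j$.

It remains to identify $\E_Dr$. Differentiating the commutation relation shows that $\tau=\nabla^3\psi(h)$ satisfies the hypothesis of Lemma~\ref{lem:tensor} at every $h$. So the restriction of $\psi$ to $D$ has zero third derivative, and
\[
\psi(P_Dh)=\langle m,h\rangle+\tfrac12\langle Nh,h\rangle,\qquad m=P_D\nabla\psi(0),\quad N=P_D\nabla^2\psi(0).
\]
Here $N$ is self-adjoint and Hilbert--Schmidt, has range in $D$, and commutes with almost every $Q_s$. The density $q=\E_D\xi/\E\xi$ therefore satisfies
\[
\E\bigl[q\,e^{W(h)}\bigr]=\exp\bigl(\langle m,h\rangle+\tfrac12\langle(I+N)h,h\rangle\bigr),\qquad h\in H.
\]
Under $q\gamma$, the variable $W(h)$ has variance $\langle(I+N)h,h\rangle$. This is positive for $h\ne0$, because the law of $W(h)$ is absolutely continuous. As $N$ is compact, $I+N$ is invertible. Put
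\[
b=2(I+N)^{-1}m,\qquad T=2N(I+N)^{-1}.
\]
Then $I-T/2=(I+N)^{-1}$, and comparison with \eqref{eq:laplace} gives $q=G_{b/2,T/2}$. Since $r$ splits along $D$, the function $\E_Dr$ is a constant multiple of $q^2$, and hence of $\exp(W(b)+\frac12I_2(T))$. An eigenvalue $t_k\ge1$ of $T$ would give this positive function an independent factor of infinite mean. Therefore $T<I$ and $\E_Dr=G_{b,T}$. The other properties in (i) are inherited from $m$ and $N$.
\end{proof}

\section{An explicit form of the equality cases}

We can now list the extremizers. The following theorem contains the equality statements of Theorems~\ref{thm:forward} and~\ref{thm:reverse}.

\begin{theorem}[Classification of extremizers]\label{thm:explicit}
In the forward or the reverse setting, the following are equivalent for an admissible family $g$.
\begin{enumerate}
\item[(a)] $\E F(g)=1$.
\item[(b)] Some density is compatible with $g$.
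\item[(c)] There are $b$, $T$, and $(h_j)$ satisfying \textup{(i)} and \textup{(ii)} of Proposition~\ref{prop:structure}, with
\begin{equation}\label{eq:critical}
b\in V,\qquad TH\subset V,\qquad h_j=1\ \text{ unless }H_j\subset V,
\end{equation}
such that $g_s=G_{Q_sb,Q_sT}\prod_{j:\,s\in J_j}h_j$ for almost every $s$.
\end{enumerate}
In this case $F(g)=G_{b,T}\prod_jh_j$, and this is the only compatible density.
\end{theorem}

The proof rests on an exact formula for the product of the marginals of any splitting density. Fix $b$, $T$, and $(h_j)$ as in Proposition~\ref{prop:structure}. For a bounded self-adjoint operator $M$ commuting with $T$, put
\[
\Gamma(M)=W(Mb)+\tfrac12I_2(MT)-\tfrac12\langle(I-T)^{-1}b,Mb\rangle-\tfrac12\tr\bigl(M\eta(T)\bigr)\in L^2(\gamma).
\]
This is linear in $M$, and $\Gamma(Q)=\log G_{Qb,QT}$ when $Q$ is an orthogonal projection. For a bounded sequence $a_j\ge0$, identity \eqref{eq:log} gives
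\begin{equation}\label{eq:series}
\sum_ja_j\log h_j=\sum_ja_j\zeta(h_j)-\sum_ja_j\bigl(\delta(h_j)+\omega(h_j)\bigr),
\end{equation}
where terms with $a_j=0$ are omitted. The first series on the right has independent centered terms with summable variances, so it converges almost surely and in $L^2(\gamma)$. The second has nonnegative terms. By Lemma~\ref{lem:zeros} with $\alpha_j=1$, the sum \eqref{eq:series} is almost surely finite except where one of its terms is $-\infty$.

\begin{lemma}[Product of the marginals]\label{lem:marginals}
Assume \eqref{B}. Let $r$ be given by \eqref{eq:structure} and let $g_s=\E_{E_s}r$. Then, up to null sets,
\begin{equation}\label{eq:supports}
\{r>0\}=\bigcap_j\{h_j>0\},\qquad\{F(g)>0\}=\bigcap_{j:\,\kappa_j^+>0}\{h_j>0\},
\end{equation}
and on $\{r>0\}$ we have
\begin{equation}\label{eq:defect}
\log F(g)-\log r=\Gamma(K-I)+\sum_j(\kappa_j-1)\log h_j .
\end{equation}
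\end{lemma}

\begin{proof}
We show that, for every measurable $S\subset\Omega$,
\begin{equation}\label{eq:PiS}
\log\Pi_S(g)=\Gamma(K_S)+\sum_j\lambda(S\cap J_j)\log h_j .
\end{equation}
By \eqref{eq:marginal} and \eqref{eq:series},
\[
\log g_s=\Gamma(Q_s)+\sum_j\one_{J_j}(s)\zeta(h_j)-\sum_j\one_{J_j}(s)\bigl(\delta(h_j)+\omega(h_j)\bigr).
\]
Integrate over a set $A$. The first two terms are bounded measurable functions of $s$ with values in $L^2(\gamma)$. The first integrates to $\Gamma(K_A)$, because the Bochner integrals of $Q_sb$, $Q_sT$, and $Q_s\eta(T)$ are $K_Ab$, $K_AT$, and $K_A\eta(T)$. The second can be integrated term by term, because it converges in $L^2(\gamma)$ uniformly in $s$. Tonelli's theorem applies to the third. This proves \eqref{eq:PiS} for $S=A$.

Now let $A_n\uparrow S$. The operators $K_{A_n}$ increase to $K_S$ and so converge strongly. Hence $K_{A_n}T\to K_ST$ in the Hilbert--Schmidt norm, $K_{A_n}\eta(T)\to K_S\eta(T)$ in the trace norm, and $\Gamma(K_{A_n})\to\Gamma(K_S)$ in $L^2(\gamma)$. With $a_j=\lambda(A_n\cap J_j)\le\Lambda$, the first series on the right of \eqref{eq:series} converges in $L^2(\gamma)$ as $n\to\infty$, and the second converges monotonically. This proves \eqref{eq:PiS}.

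The lemma follows from \eqref{eq:PiS} with $S=\Omega_\pm$, the identity $\log r=\Gamma(I)+\sum_j\log h_j$, and the remark after \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Note first that $b\in V$ and $TH\subset V$ imply $\Gamma(K-I)=0$, because the range of $\eta(T)$ lies in the closure of the range of $T$.

Assume (c), and let $r=G_{b,T}\prod_jh_j$. This density is $\F_V$-measurable by \eqref{eq:critical}, so it is compatible with $g$ by Proposition~\ref{prop:structure}. The right side of \eqref{eq:defect} vanishes, and hence $F(g)=r$ on $\{r>0\}$. If $h_j$ is not identically one, then $\kappa_j=1$ and so $\kappa_j^+>0$. The two sets in \eqref{eq:supports} therefore coincide. Thus $F(g)=r$, and (a) and (b) hold.

Assume (b), and let $r$ be any compatible density. It has the form \eqref{eq:structure}, and $g_s$ is given by \eqref{eq:marginal}. If $H_j\not\subset V$, then $H_j\perp V$, so $r$ is independent of $\F_{H_j}$ and $h_j=\E_{H_j}r=1$. The projection $P_D$ commutes with $K$ and hence with $P_V$. So $\E_D$ commutes with $\E_V$, and $G_{b,T}=\E_Dr$ is $\F_V$-measurable. Applying $\E_V$ to its logarithm gives $b=P_Vb$ and $T=P_VTP_V$. This proves (c). By the previous paragraph $r=F(g)$, which also proves uniqueness.

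Finally assume (a). By Proposition~\ref{prop:splits}, the density $r=F(g)$ has the form \eqref{eq:structure} and $g_s=\E_{E_s}r$. We must prove \eqref{eq:critical}. By \eqref{eq:defect},
\[
\Gamma(K-I)+\sum_j(\kappa_j-1)\log h_j=0\qquad r\gamma\text{-almost surely}.
\]
The first term is $\F_D$-measurable, so the terms are independent under $r\gamma$. Two independent variables with constant sum are constant. Hence each term is $r\gamma$-almost surely constant. On $\F_D$ the measures $r\gamma$ and $\gamma$ are equivalent, so $\Gamma(K-I)$ has variance zero under $\gamma$. This gives $(K-I)b=0$ and $(K-I)T=0$, and consequently $\Gamma(K-I)=0$.

If $\kappa_j\ne1$, then $h_j$ equals a constant $c_j$ on $\{h_j>0\}$, and necessarily $c_j=1/\gamma\{h_j>0\}\ge1$. We are left with
\begin{equation}\label{eq:constants}
\sum_{j:\,\kappa_j\ne1}(\kappa_j-1)\log c_j=0 .
\end{equation}
Suppose that $\kappa_j^+=0$. By \eqref{eq:supports}, the event $\{r>0\}=\{F(g)>0\}$ is contained in $\{h_j>0\}$ and is independent of it under $\gamma$. As it has positive probability, $\gamma\{h_j>0\}=1$ and $c_j=1$. For the other indices in \eqref{eq:constants}, the numbers $\kappa_j-1$ all have the same sign by Lemma~\ref{lem:kappa}. Hence $c_j=1$ for them too. Thus $h_j=1$ whenever $\kappa_j\ne1$, and (c) holds.
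\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
For $b\in V$, the density $\Ex(b)$ is compatible with the family $\Ex(Q_sb)$, which is therefore extremal. Every line in a common eigenspace is invariant. So is every eigenspace of the operator $T$ in Theorem~\ref{thm:explicit} with nonzero eigenvalue, and such an eigenspace is finite-dimensional and lies in $V$. If $V$ contains no nonzero finite-dimensional invariant subspace, \eqref{eq:critical} thus forces $T=0$ and $h_j=1$ for all $j$.

Conversely, let $M\subset V$ be such a subspace. The density $G_{0,P_M/2}$ is compatible with its own marginals, so these form an extremal family with product $G_{0,P_M/2}$. This product is not of the form $\Ex(b)$. Hence the family is not of the form $\Ex(Q_sb)$ with $b\in V$.
\end{proof}

\section{Stationary processes and white noise}

Let $\Omega$ be $\Z^d$ or $\R^d$, with counting or Lebesgue measure. Let $X_s=W(v_s)$ be a real stationary Gaussian process of unit variance, with
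\[
\langle v_s,v_t\rangle=\int e^{2\pi i(s-t)\cdot y}\varphi(y)\,dy ,
\]
where the spectral density $\varphi$ is an even function on $\R^d/\Z^d$ or on $\R^d$. We take $E_s=\R v_s$ and a constant exponent $p\ne0$.

\begin{corollary}\label{cor:stationary}
Assume that $\varphi$ is bounded and, if $\Omega=\Z^d$, that the variables $X_s$ are not independent. The forward setting holds if and only if $p\ge\esssup\varphi$, and the reverse setting holds if and only if $p\le\essinf\varphi$. In either case, $\E F(g)=1$ if and only if
\[
g_s=\exp\bigl(a_sX_s-\tfrac12a_s^2\bigr)\qquad\text{for almost every }s,
\]
where $a\in L^2(\Omega)$ is real and its Fourier transform vanishes almost everywhere outside $\{\varphi=p\}$. In particular, if this level set is null, only the constant family gives equality.
\end{corollary}

\begin{proof}
The map $Ua=\int a_sv_s\,ds$ satisfies $|Ua|^2=\int|\hat a|^2\varphi$. It therefore extends to a bounded operator $L^2(\Omega)\to H$, and $U^*U$ is the Fourier multiplier $\varphi$. Moreover $(U^*h)_s=\langle h,v_s\rangle$ and $K=UU^*/p$, so \eqref{B} holds. Writing test fields as $u_s=pa_sv_s$, we see that \eqref{F} and \eqref{R} mean $U^*U\le p$ and $U^*U\ge p$. This proves the first claim.

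Let $M\subset V$ be finite-dimensional and invariant. For almost every $s$, either $v_s\in M$ or $v_s\perp M$. Also
\[
\int|P_Mv_s|^2\,ds\le\|\varphi\|_\infty\dim M<\infty .
\]
On $\R^d$ the integrand is continuous and almost everywhere equal to $0$ or $1$. It is thus constant, and hence zero. On $\Z^d$ the set $J=\{s:v_s\in M\}$ is finite. Choose $k\ne0$ with $\langle v_k,v_0\rangle\ne0$. Then $J+k\subset J$, so $J$ is empty. In both cases $M$ is orthogonal to every $v_s$. Hence $K=0$ on $M$, and $M=\{0\}$.

By Corollary~\ref{cor:rigid}, the extremizers are the families $\Ex(a_sv_s)$ with $a=U^*b$ and $b\in V$. Finally, $U^*$ maps $V=\ker(UU^*-p)$ onto $\ker(U^*U-p)$.
\end{proof}

\begin{example}[Infinitely many positive atoms and a negative continuum]
Let $d=1$ and $\varphi=\one_{[-1/2,1/2]}$ on $\R$, and let $H$ be the closed span of the $v_t$. By the sampling theorem $(v_n)_{n\in\Z}$ is an orthonormal basis, and $\int_\R Q_t\,dt=I$. Let $\Omega$ now be the disjoint union of $\Z$, with $p=1/2$, and $\R$, with $p=-1$. Then \eqref{B} holds and $K=I$. For a test field put $u'=\sum_nu_n$ and $u''=\int_\R u_t\,dt$. Since
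\[
|2u'-u''|^2\ge2|u'|^2-|u''|^2\ge2\sum_n|u_n|^2-\int_\R|u_t|^2\,dt,
\]
condition \eqref{R} holds. Denote the factors on $\Z$ by $g_n$ and those on $\R$ by $\tilde g_t$. Theorem~\ref{thm:reverse} gives
\[
\E\Bigl[\prod_{n\in\Z}g_n^{\,2}\,\exp\Bigl(-\int_\R\log\tilde g_t\,dt\Bigr)\Bigr]\ge1\qquad\text{if and only if}\qquad\sum_n\delta(g_n)<\infty,
\]
the product being understood as in \eqref{eq:product}. As in the preceding proof, there is no nonzero finite-dimensional invariant subspace. Equality therefore holds exactly when the factors on both parts of $\Omega$ are $\exp(a(s)X_s-a(s)^2/2)$, for one real continuous function $a\in L^2(\R)$ with spectrum in $[-1/2,1/2]$.
\end{example}

\begin{example}[Moving windows of white noise]
Let $\Omega=\R/\Z$ with Lebesgue measure, $H=L^2(\R/\Z)$, $E_s=L^2([s,s+\ell])$, and $p=\ell$, where $0<\ell<1$. Then $K=I$, and for densities $g_s$ depending on the noise in the window $[s,s+\ell]$ we have
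\[
\E\exp\Bigl(\frac1\ell\int_0^1\log g_s\,ds\Bigr)\le1 .
\]
The projections commute, so a nonzero finite-dimensional invariant subspace would contain a common unit eigenvector $h$. The continuous function $s\mapsto|Q_sh|^2$ would then take only the values $0$ and $1$ and have mean $\ell$, which is impossible. Hence equality holds only for $g_s=\Ex(\one_{[s,s+\ell]}b)$ with $b\in H$. In finite dimension, by contrast, commuting projections with $K=I$ decompose the whole space into common eigenspaces, and each of these carries an arbitrary factor.
\end{example}

\end{document}
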